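# How Many Online Caches Match $h$ Offline Caches? An Exact Threshold for Distributed File-Bundle Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed file-bundle caching, a query of up to $l$ files is a hit only if a single cache contains all of them. Qin and Etesami showed that $l+1$ online caches of size $k$ achieve a competitive ratio independent of $k$ against one offline cache. We ask how many are needed when the offline benchmark is also distributed and has $h$ caches. We fix $l\ge2$, $h$ and the number $m$ of online caches, and let $k$ grow. We show that the optimal ratio, deterministic or randomized, is bounded if and only if a covering design on $m$ caches simulates one cache more than $h$ times as large. When $h$ is a prime power, this takes exactly $1+h+\cdots+h^l$ caches. For such $h$, removing one cache makes the deterministic ratio unbounded but $O(\log^2k)$, and removing a second makes it at least $k^{\Omega(1/\log\log k)}$. Finally, for $l=2$ we show that the deterministic ratio is $o(k)$ if and only if $m\ge2h+1$. We place no restriction on running time.

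## 1 Introduction

A cache keeps a small part of a large data set available for fast access. In many data-intensive applications a task needs several files at once and cannot start while any of them is absent. This is the *file-bundle caching* problem [11]. In its distributed version, introduced by Qin and Etesami [12], there are $m$ caches of size $k$, and a query of up to $l$ files is a hit if one of the caches holds the whole query.

Qin and Etesami compare the $m$ online caches with a *single* offline cache. They use $l+1$ caches to simulate one slightly larger *virtual* cache, and obtain a competitive ratio that does not depend on $k$. They also observe that covering designs give larger virtual caches, but find the number of caches required impractical.

A single-cache benchmark cannot do what a distributed system is built for, which is to send different kinds of queries to different caches. In this paper we give the benchmark $h$ caches and ask:

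> How many online caches are needed for a competitive ratio independent of $k$ against $h$ offline caches?

One might expect about $lh$. Indeed, $lh+1$ caches can simulate an enlarged copy of each offline cache (Lemma 5.3), so it only remains to learn how the offline algorithm groups the files. A much more wasteful approach is to learn nothing and simulate one virtual cache larger than all $h$ offline caches together. This takes about $h^l$ caches.

We show that the wasteful approach is exactly optimal. No deterministic or randomized algorithm keeps its ratio bounded with even one cache fewer.

### 1.1 Related Work

For $l=1$, several caches act as one large cache. The resource augmentation bounds of Sleator and Tarjan [14] then show that $h+1$ online caches suffice. With only $h$ caches the ratio grows with $k$, even with randomization [4].

For $h=1$ and $m=l+1$, the ratios obtained in [12] are $l^2+l$ for deterministic algorithms and $O(l\log l)$ for randomized ones. That paper leaves lower bounds for distributed algorithms open. We know of no earlier work on the case $h,l\ge2$. Vaze and Moharir [15] also study several caches, but in their model the pages of a batch are served by different caches.

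The closest other model is online balanced graph partitioning [1], in which requested pairs should share a server. There each item resides on exactly one server, and the known lower bounds request pairs that the online partition separates. These bounds do not apply here, because replication can leave no pair separated. Our randomized lower bounds adapt the component-merging adversary of that literature [8] to replicated pages.

We also use several tools from combinatorics.

- The covering-design facts in Lemma A.1 are classical in substance [6, 7, 13].
- Our deterministic adversary cuts a high-dimensional grid by linear functionals, as in the Ruzsa–Szemerédi graphs of Fischer et al. [5]. It uses concentration of measure to find nearby points in large sets, an idea that goes back at least to Bollobás and Erdős [3].
- Our algorithms are analyzed with the entropy argument for cut-matching games [9] and with the ordered Ruzsa–Szemerédi graphs of Behnezhad and Ghafari [2].

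### 1.2 Contributions and Organization

Section 2 defines the problem. Section 3 introduces the *covering ratio* $\rho$ of $m$ caches and states the main theorem: the competitive ratio is bounded if and only if $\rho>h$. Sufficiency follows from the virtual cache method of [12]. Our main contribution is necessity, which is proved in Section 4. Section 5 gives algorithms that work below the threshold.

For fixed $l\ge2$ and a prime power $h$, write $P=1+h+\cdots+h^l$. As $k\to\infty$, the optimal ratios satisfy the following bounds.

| Online caches | Deterministic ratio | Randomized ratio |
|---|---|---|
| $m\ge P$ | $O(1)$ | $O(1)$ |
| $m=P-1$ | at least $(\log k)^{1/2-o(1)}$, and $O(\log^2k)$ | $\Omega(\log\log k)$ |
| $m\le P-2$ | at least $k^{\Omega(1/\log\log k)}$ | $\Omega(\log k)$ |

Thus three consecutive values of $m$ give three provably different deterministic growth rates. For $l=2$ and every $h$, we also locate a second threshold at $m=2h+1$, where the deterministic ratio becomes sublinear. We do not determine the precise growth rates in the unbounded regimes. Section 6 concludes, and Appendix I contains two auxiliary lemmas.

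## 2 Problem Formulation

### 2.1 Caching against a distributed benchmark

There is an unlimited supply of unit-size pages (files). A *query* is a nonempty set of at most $l$ pages. A tuple of sets *covers* a query if one of the sets contains it.

An algorithm controls several initially empty caches, each holding at most $k$ pages, and receives queries $\sigma=(Q_1,Q_2,\dots)$. If its caches cover $Q_t$, it pays nothing and the caches do not change. Otherwise it pays $1$ for a *miss*. Each cache may then load pages of $Q_t$ and evict pages, and afterwards the caches must cover $Q_t$.

The online algorithm ALG has $m$ caches, and the optimal offline algorithm OPT has $h\le m$ caches. We call ALG $r$-competitive if
$$\mathbb E[\mathrm{ALG}(\sigma)]\le r\cdot\mathrm{OPT}(\sigma)+c$$
for every $\sigma$, where $c$ does not depend on $\sigma$. Let $r_{\rm det}(k)$ and $r_{\rm rand}(k)$ be the infima of such $r$ over deterministic and randomized algorithms, respectively. Clearly $r_{\rm rand}\le r_{\rm det}$. The benchmark of [12] is the case $h=1$.

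Throughout, $l\ge2$, $h$ and $m$ are fixed, $k$ is sufficiently large, and hidden constants may depend on $l,h,m$.

### 2.2 Schedules and phases

A *schedule* with $g$ caches is a sequence of tuples $G_t=(G_t^1,\dots,G_t^g)$ of sets of size at most $k$, such that the sets of $G_0$ are empty and $G_t$ covers $Q_t$. Its number of *insertions* is $\sum_{t,i}|G_t^i\setminus G_{t-1}^i|$. A schedule may change arbitrarily at any time, which makes it easier to describe than an algorithm.

**Lemma 2.1.** *A schedule with $g$ caches and $I$ insertions yields an algorithm with $g$ caches and at most $I$ misses. The algorithm is online if each $G_t$ depends only on $Q_1,\dots,Q_t$.*

*Proof.* Let $C^1,\dots,C^g$ be the actual caches. On a miss at time $t$, choose $i$ with $Q_t\subseteq G_t^i$ and replace $C^i$ by $(C^i\cap G_t^i)\cup Q_t$. The potential $\sum_i|G_t^i\setminus C^i|$ starts at zero. It increases by at most one per insertion and decreases by at least one per miss. ∎

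Call a collection of queries *$s$-coverable* if some $h$ sets of size at most $k+s$ cover all of them.

**Lemma 2.2.** *Divide $\sigma$ into $p$ consecutive phases. Suppose that each phase except the last, extended by the first query of the next phase, is not $s$-coverable. Then $\mathrm{OPT}(\sigma)\ge(p-1)s/(2l)$.*

*Proof.* Suppose OPT has $x$ misses in an extended phase. Take its $h$ caches at the start of that phase and add the missed queries to each. The resulting sets have size at most $k+lx$ and cover the extended phase, so $x>s/l$. Every query belongs to at most two extended phases. ∎

## 3 The Threshold for a Bounded Competitive Ratio

A family of subsets of $[m]=\{1,\dots,m\}$ is *$l$-wise intersecting* if any $l$ or fewer of its members have a common element.

**Definition 3.1.** The *covering ratio* $\rho=\rho_l(m)$ is the maximum of $\sum_Tw_T$ over nonnegative weights on the subsets $T\subseteq[m]$ such that the support is $l$-wise intersecting and $\sum_{T\ni i}w_T\le1$ for every $i$. We call such weights *feasible*.

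The maximum exists, since it is the best value of finitely many bounded linear programs.

**Theorem 3.2.** *If $\rho>h$, then $r_{\rm det}(k)=O(1)$. If $\rho\le h$, then $r_{\rm rand}(k)\to\infty$ as $k\to\infty$.*

**Corollary 3.3.** *A bounded ratio, deterministic or randomized, requires $m\ge1+h+\cdots+h^l$. This many caches suffice if $h=1$ or $h$ is a prime power. For general $h$, it suffices to have $1+q+\cdots+q^l$ caches, where $q$ is the least prime power with $q\ge h$.*

The corollary follows from the theorem and Lemma A.1. For $h=1$, it shows that the $l+1$ caches used in [12] are necessary.

We say that the caches *simulate* some virtual caches if they cover every query that the virtual caches cover, and each virtual insertion causes at most $m$ real insertions.

**Lemma 3.4.** *The $m$ caches can simulate one virtual cache of size $K$, where $\rho k-2^m\le K\le\rho k$.*

*Proof.* Take optimal weights and create $\lfloor w_Tk\rfloor$ slots labelled $T$ for each $T$. A page in a slot labelled $T$ is stored in every cache $i\in T$. Each cache receives at most $k$ slots, and any $l$ or fewer slots share a cache. ∎

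*Proof of Theorem 3.2.* Suppose $\rho>h$. Divide $\sigma$ greedily into maximal phases with at most $K$ distinct pages. Empty the virtual cache at the start of each phase, and insert pages as they are requested. This schedule makes at most $mK=O(k)$ insertions per phase.

An extended phase has more than $K$ pages, so it is not $s$-coverable for $s=\lfloor K/h\rfloor-k=\Omega(k)$. Lemmas 2.1 and 2.2 give $r_{\rm det}=O(1)$.

The case $\rho\le h$ follows from Theorem 4.2 below. ∎

**Example 3.5.** Let $h=l=2$. Associate $\lfloor k/3\rfloor$ slots with each point of the Fano plane, and one cache with each of its seven lines. Any two points lie on a line, so this gives a virtual cache of size about $7k/3>2k$. Seven caches therefore achieve a bounded ratio against two. By Corollary 3.3, six cannot.

## 4 Lower Bounds for the Competitive Ratio

**Theorem 4.1.**

1. *If $\rho<h$, then $r_{\rm det}(k)\ge k^{\Omega(1/\log\log k)}$.*
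2. *If $\rho=h$, then $r_{\rm det}(k)=\Omega\big(\sqrt{\log k}/(\log\log k)^{3/2}\big)$.*
3. *If $m\le lh$, then $r_{\rm det}(k)\ge(k+1)/(2l^2)$.*

*These bounds hold even if ALG may rearrange its caches arbitrarily, at no cost, between queries.*

**Theorem 4.2.** *If $\rho<h$, then $r_{\rm rand}(k)=\Omega(\log k)$. If $\rho=h$, then $r_{\rm rand}(k)=\Omega(\log\log k)$.*

Both proofs start from the fact that many queries are uncovered once noticeably more than $\rho k$ pages are in use. A *transversal* of disjoint sets $S_1,\dots,S_j$ is a set consisting of one page from each.

**Lemma 4.3.** *Let $X$ be a set of $n$ pages, and let $\eta>0$ satisfy*
$$(1-2^m\eta)\,n>\rho k.\tag{1}$$
*For any contents of the $m$ caches, there are disjoint sets $S_1,\dots,S_j\subseteq X$ with $1\le j\le l$, each of size at least $\eta n$, none of whose transversals is covered.*

*Proof.* The *type* of a page is the set of caches that contain it. Let $n_T$ be the number of pages of $X$ of type $T$, and call $T$ *frequent* if $n_T\ge\eta n$.

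Give each frequent type the weight $n_T/k$. These weights satisfy $\sum_{T\ni i}w_T\le1$, and by (1) their sum exceeds $\rho$. Hence some $j\le l$ frequent types have empty intersection. Take $S_1,\dots,S_j$ to be the sets of pages of these types. ∎

It is not enough to request an arbitrary uncovered query, because for $h\ge2$ such queries are typically misses for OPT as well. We must choose uncovered queries that remain almost consistent with one grouping of the pages into $h$ caches.

### 4.1 Deterministic Algorithms

**Lemma 4.4.** *Let $\mathcal F$ be a family of queries such that no $m$ sets of size at most $k$ cover all of $\mathcal F$. Suppose that a random tuple $A$ of $h$ sets of size at most $k$ covers each $Q\in\mathcal F$ with probability at least $1-\delta$. Then $r_{\rm det}(k)\ge1/(2l\delta)$, even with free rearrangement.*

*Proof.* For $N$ steps, request a member of $\mathcal F$ that ALG does not currently cover. Then ALG pays $N$, and the sequence does not depend on $A$.

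Consider the schedule that stays at $A$. When $A$ fails to cover a query, the schedule swaps the query into the first cache and afterwards restores that cache, using at most $2l$ insertions. Taking expectations and applying Lemma 2.1 gives $\mathrm{OPT}\le hk+2l\delta N$. Now let $N\to\infty$. ∎

We construct $\mathcal F$ geometrically. Let $d$ be the largest integer with $(2d)^d\le\sqrt k$, so that $d=\Theta(\log k/\log\log k)$. Let $n$ be a multiple of $(2d)^d$. Divide $[0,1)^d$ into $(2d)^d$ cells of side $1/(2d)$, and place $n/(2d)^d$ pages at the lowest corner of each cell. For $0<\eta<1$, put
$$\tau=2\sqrt{\ln(2l/\eta)},\qquad D=2\tau+1.$$
Let $\mathcal F$ consist of the queries of Euclidean diameter at most $D$.

We use the Gaussian concentration inequality in the following form [10]: Borel sets $U,V\subseteq\mathbb R^d$ at distance at least $\tau$ have standard Gaussian measures whose product is at most $e^{-\tau^2/4}$. Applying the normal distribution function to each coordinate is a $1$-Lipschitz map that sends Gaussian measure to volume on the cube. Hence
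$$\operatorname{vol}(U)\operatorname{vol}(V)\le e^{-\tau^2/4}\tag{2}$$
for Borel sets $U,V\subseteq[0,1)^d$ at distance at least $\tau$.

**Lemma 4.5.**

1. *Any $j\le l$ disjoint sets of at least $\eta n$ pages have a transversal in $\mathcal F$.*
2. *For every $\theta>0$, there is a random tuple of $h$ sets, each of size at most*
$$\frac nh+1+\frac{(2\theta+1)n}{\sqrt d},$$
*that covers each $Q\in\mathcal F$ with probability at least $1-l^2e^{-\theta^2/(2D^2)}$.*

*Proof.* For part 1, let $U_i$ be the union of the cells that contain a page of the $i$-th set. Then $\operatorname{vol}(U_i)\ge\eta$. By (2), the points at distance at least $\tau$ from $U_i$ have volume at most $1/(2l)$. Some point $z$ is therefore within distance $\tau$ of every $U_i$. Cells have diameter at most $1/2$, so each set has a page within $\tau+1/2$ of $z$. These pages form a member of $\mathcal F$.

For part 2, choose $\xi\in\{-1,1\}^d$ uniformly at random and put $f(x)=\langle\xi,x\rangle$. Sort the pages by $f$ and cut the list into $h$ consecutive runs of at most $\lceil n/h\rceil$ pages. Let $a_i$ be the largest value in run $i$. Let $A_i$ consist of run $i$ and all pages with value in $[a_i,a_i+\theta]$.

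To bound $|A_i|$, fix $\xi$. A uniformly random page has position $\beta/2+u$, where $\beta$ is uniform on $\{0,1\}^d$ and independent of $u\in[0,1/2)^d$. Given $u$, the variable $2f$ is a translate of a $\mathrm{Binomial}(d,1/2)$ variable, whose atoms have mass at most $1/\sqrt d$. So any interval of length $\theta$ contains the values of at most $(2\theta+1)n/\sqrt d$ pages.

Now fix $Q\in\mathcal F$. By Hoeffding's inequality, for $x,y\in Q$,
$$\mathbb P\{f(y)-f(x)>\theta\}\le e^{-\theta^2/(2D^2)}.$$
Suppose that none of these at most $l^2$ events occurs, and let run $i$ contain the earliest page of $Q$ in the list. Every page of $Q$ in a later run has value in $[a_i,a_i+\theta]$. Hence $Q\subseteq A_i$. ∎

*Proof of Theorem 4.1.* Whenever (1) holds, Lemmas 4.3 and 4.5(1) show that $m$ caches cannot cover all of $\mathcal F$. For parts 1 and 2 it remains to choose parameters and apply Lemma 4.4. We round $n$ up to a multiple of $(2d)^d$, which changes it by at most $\sqrt k$.

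*Part 1.* Take $n=(\rho+h)k/2$ and a constant $\eta$ small enough for (1). Then $D$ is a constant. Put $\theta=\gamma\sqrt d$, where the constant $\gamma>0$ satisfies
$$\frac{\rho+h}{2}\Big(\frac1h+2\gamma\Big)<1.$$
For large $k$, the sets in Lemma 4.5(2) have size at most $k$. We may therefore take $\delta=e^{-\Omega(d)}=k^{-\Omega(1/\log\log k)}$.

*Part 2.* Take $n=(1+2/d)hk$ and $\eta=2^{-m}/d$. Then (1) holds and $D=O(\sqrt{\log d})$. Put $\theta=D\sqrt{2\ln d}=O(\log d)$. The sets in Lemma 4.5(2) fail to cover a given query with probability at most $l^2/d$, and they have size at most $(1+O(\log d/\sqrt d))k$.

Replace each set of size greater than $k$ by a uniformly random $k$-element subset. This removes a given page with probability $O(\log d/\sqrt d)$. We may therefore take $\delta=O(\log d/\sqrt d)$, which gives the stated bound.

*Part 3.* Take $h$ disjoint groups of $k+1$ pages, and let $\mathcal F$ consist of the queries that lie within a group. Since $mk<lh(k+1)$, some page $p$ lies in at most $l-1$ online caches. Each of these caches lacks a page of the group of $p$. One such page per cache, together with $p$, gives an uncovered member of $\mathcal F$. Omitting a uniformly random page from each group gives $\delta=l/(k+1)$ in Lemma 4.4. ∎

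### 4.2 Randomized Algorithms

Against a randomized algorithm we cannot see which queries are uncovered. Instead, we reveal a random grouping gradually.

Let $\eta>0$ and $B=\lceil16l/\eta\rceil$, and let $X$ be a set of $n$ pages, where $n$ is a multiple of $hB^L$. Partition $X$ into $hB^L$ equal *blocks* of level $0$. A *segment* consists of the following steps, for $i=1,\dots,L$.

1. Merge the blocks of level $i-1$, uniformly at random, in groups of $B$. The results are the blocks of level $i$.
2. Choose a set $Y_i\subseteq X$ independently of all the merges. Conditional on the earlier steps, pages must belong to $Y_i$ independently, each with probability at least $1/2$.
3. Request every query that is contained in $Y_i$ and in a single block of level $i$.

There are $h$ blocks $X_1,\dots,X_h$ of level $L$. Each has size $n/h$, and together they cover the segment.

**Lemma 4.6.** *If (1) holds, then every online algorithm has $\Omega(\eta n)$ expected misses in each step. The hidden constant depends only on $l$.*

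*Proof.* Condition on everything before step $i$, and take $S_1,\dots,S_j$ from Lemma 4.3. With probability at least $2^{-l}$, the set $Y_i$ contains at least half of every $S_a$. Condition on such a $Y_i$, and put $\mu_a=|S_a\cap Y_i|/n\ge\eta/2$.

Number the blocks of level $i$ in random order and consider any one of them. The density of $S_a\cap Y_i$ in this block is the average of $B$ samples, drawn without replacement from numbers in $[0,1]$ with mean $\mu_a$. Its variance is at most $\mu_a/B$. By Chebyshev's inequality, it is below $\mu_a/2$ with probability at most
$$\frac4{B\mu_a}\le\frac1{2l}.$$
Thus, with probability at least $1/2$, all $j$ densities are at least $\eta/4$. In that case the number of pairwise disjoint requested transversals in the block is at least $\eta/4$ times its size.

Summing over the blocks, the step contains in expectation at least $2^{-l-3}\eta n$ pairwise disjoint queries that are uncovered at its start. Each of them is covered once it has been served. It therefore contains a page loaded during the step, and that page belongs to a missed query. One missed query meets at most $l$ of the disjoint queries, which proves the lemma. ∎

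*Proof of Theorem 4.2.* We concatenate many independent segments, which makes the additive constant negligible. It then suffices to compare the expected number of online misses in a segment with the expected number of insertions of an offline schedule. In both cases below $hB^L\le\sqrt k$, and we round $n$ up to a multiple of $hB^L$.

*The case $\rho<h$.* Take $n=(\rho+h)k/2$, a constant $\eta$ satisfying (1), and $Y_i=X$. Let $L=\Theta(\log k)$ be the largest integer with $hB^L\le\sqrt k$. By Lemma 4.6, ALG pays $\Omega(k\log k)$ per segment. The schedule that holds $X_1,\dots,X_h$ makes at most $n\le hk$ insertions.

*The case $\rho=h$.* Put
$$J=\lfloor\tfrac12\log_2\log_2k\rfloor,\quad\epsilon=2^{-J},\quad n=(1+\epsilon/2)hk,\quad\eta=2^{-m-2}\epsilon,\quad L=J2^J.$$
Condition (1) holds because $(1-\epsilon/4)(1+\epsilon/2)>1$. Also $L\log B=O(J^22^J)=o(\log k)$, so $hB^L\le\sqrt k$.

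Divide the segment into $2^J$ *epochs* of $J$ steps. All pages are unmarked at the start of an epoch. In each step, mark every unmarked page independently with probability $1/2$, and let $Y_i$ be the set of marked pages. By Lemma 4.6, ALG pays $\Omega(L\eta n)=\Omega(Jk)$ per segment.

Let $Z_e$ be the set of pages that are never marked in epoch $e$. It contains each page independently with probability $\epsilon$. During epoch $e$, the offline schedule holds $X_1\setminus Z_e,\dots,X_h\setminus Z_e$. Each of these sets has expected size at most $(1-\epsilon/2)k+\sqrt k$. By Hoeffding's inequality and $\epsilon^2\ge1/\log_2k$, all the sets in the segment have size at most $k$, except with probability $e^{-\Omega(k/\log k)}$.

When they all fit, the schedule makes at most $n+\sum_e|Z_e|$ insertions, and this quantity has expectation $2n$. Otherwise we spend at most $l$ insertions on each of the $k^{O(1)}$ queries, which adds $o(1)$ to the expectation. So OPT pays $O(k)$ per segment, and the ratio is $\Omega(J)=\Omega(\log\log k)$. ∎

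## 5 Distributed Algorithms Below the Threshold

We now show that the regimes in Theorem 4.1 really differ. The algorithm in this section performs exhaustive searches, and we do not claim that it runs in polynomial time.

**Theorem 5.1.** *If $h\ge2$ and $\rho=h$, then $r_{\rm det}(k)=O(\log^2k)$.*

Following [2], let $\mathrm{ORS}(n,a)$ be the largest number of edge-disjoint matchings $M_1,M_2,\dots$ of size $a$ on $n$ vertices such that each $M_j$ is an induced matching in $M_1\cup\dots\cup M_j$. Theorem 2 of [2] implies that $\mathrm{ORS}(n,\lceil cn\rceil)=o(n)$ for every fixed $c>0$.

**Theorem 5.2.** *Let $l=2$ and $m\ge2h+1$. For some constant $c>0$,*
$$r_{\rm det}(k)=O\big(\mathrm{ORS}(4hk,\lceil ck\rceil)\big)=o(k).$$

Together with Theorem 4.1(3), this shows that for $l=2$ the deterministic ratio is $o(k)$ exactly when $m\ge2h+1$.

Both theorems use a variant of the $(l+1)$-cache construction of [12], in which $h$ virtual caches share their last real cache. Put $b=\lfloor k/(lh)\rfloor$.

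**Lemma 5.3.** *If $m\ge lh+1$, the caches can simulate $h$ virtual caches of size $k+b$.*

*Proof.* In each virtual cache, designate $l$ disjoint groups of $b$ slots. Assign $l$ real caches to it, the $i$-th of which stores all its slots outside group $i$. One further real cache stores all $lhb\le k$ designated slots.

Consider a query contained in a virtual cache. If it avoids one of the groups, it lies in the corresponding real cache. Otherwise it has one page in each of the $l$ groups and no other page, so it lies in the shared cache. ∎

**Algorithm 1: Guess and Repair** (for $m\ge lh+1$, with an integer parameter $1\le s\le b/2$).

> Start a new phase whenever the current phase together with the arriving query is not $s$-coverable. Within each phase, maintain the following schedule, and follow it as in Lemma 2.1.
>
> 1. While the phase, including the arriving query, has at most $K$ distinct pages, keep them all in the virtual cache of Lemma 3.4.
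> 2. After that, work in *rounds*. At the start of a round, choose sets $A_1,\dots,A_h$ of size at most $k+s$ that cover all earlier queries of the phase, and set $W=\emptyset$. Keep $A_1\cup W,\dots,A_h\cup W$ in the virtual caches of Lemma 5.3.
> 3. If these sets do not cover a query $Q$, call $Q\setminus W$ a *residue* and add it to $W$. If now $|W|>b/2-l$, the round is complete after this query.

We always have $|W|\le b/2$, so the sets fit in the virtual caches. The residues of a round are pairwise disjoint, and none is contained in any $A_i$. A phase has at most $h(k+s)\le2hk$ distinct pages.

Call a residue *old* if all its pages were requested in the phase before the current round. Put $\alpha=1/(8l^2h)$, and call a round *productive* if it has at least $\alpha k$ old residues.

**Lemma 5.4.** *If every phase has at most $R$ productive rounds, then Algorithm 1 is $O((R+1)k/s)$-competitive.*

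*Proof.* A complete round has at least $(b/2-l)/l\ge2\alpha k$ residues. If it is not productive, it introduces at least $\alpha k$ pages that are new to the phase. This happens at most $2h/\alpha$ times, so a phase has $R+O(1)$ rounds. Step 1 and each round use $O(k)$ insertions. Now apply Lemmas 2.1 and 2.2. ∎

*Proof of Theorem 5.1.* By Lemma A.1(2), $m\ge h+\cdots+h^l\ge lh+1$, so Algorithm 1 applies. Put
$$R=\lfloor16h\ln(2hk)/\alpha\rfloor+1,\qquad z=hs+2^m+l,$$
and let $s$ be the largest integer with $zR\le\alpha k/8$. Then $s=\Theta(k/\log k)$.

At the start of any round, the phase has already requested at least $K-l\ge hk-2^m-l$ distinct pages. All of them lie in $\bigcup_iA_i$, while $\sum_i|A_i|\le hk+hs$. Hence at most $z$ pages lie in more than one $A_i$.

For each round, colour every page of the phase by the least $i$ such that $A_i$ contains it, or by $0$ if there is no such $i$. An old residue has no page of colour $0$ and lies in no $A_i$, so it contains two pages of different colours. In the $j$-th productive round, choose one such pair from each old residue. These pairs form a matching $M_j$ with at least $\alpha k$ edges, all bichromatic in that round's colouring.

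An edge of an earlier matching lies within an earlier query, and hence within one of the current sets $A_i$. If it is bichromatic, then one of its ends lies in more than one of these sets. So each earlier matching has at most $z$ bichromatic edges.

If a phase had $R$ productive rounds, we could apply Lemma A.2 to the first $R$ of them, with $n\le2hk$ and $a=\alpha k$. This would give $R\le16h\ln(2hk)/\alpha$, a contradiction. Lemma 5.4 now gives the ratio $O(Rk/s)=O(\log^2k)$. ∎

*Proof of Theorem 5.2.* Take $s=\lfloor b/2\rfloor$ and $c=\alpha/4^h$. In a given round, write $I(u)=\{i:u\in A_i\}$. A previously requested page lies in some $A_i$, so every old residue is a pair $\{u,v\}$ with $I(u)\cap I(v)=\emptyset$.

Order each such pair arbitrarily. In the $j$-th productive round, some $\lceil ck\rceil$ of the pairs have the same value $(I,I')$ of $(I(u),I(v))$. Take a left and a right copy of the pages of the phase, which gives at most $4hk$ vertices. For each of these pairs, join the left copy of $u$ to the right copy of $v$. Call the resulting matching $M_j$.

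Suppose that an edge $(u,v)$ of an earlier matching has both ends among the vertices of $M_j$. Then $I(u)=I$ and $I(v)=I'$ are disjoint. But $\{u,v\}$ is an earlier query of the phase, so some $A_i$ contains it, a contradiction.

The matchings are therefore edge-disjoint, and each $M_j$ is induced in $M_1\cup\dots\cup M_j$. So a phase has at most $\mathrm{ORS}(4hk,\lceil ck\rceil)$ productive rounds, and Lemma 5.4 completes the proof. ∎

**Remark 5.5.** For $h=l=2$, the results separate four regimes of the deterministic ratio. It is $\Omega(k)$ with four caches. With five it is $o(k)$ but larger than every power of $\log k$. With six it is unbounded but $O(\log^2k)$, and with seven it is $O(1)$.

## 6 Conclusion

We studied distributed file-bundle caching against an offline algorithm with $h$ caches. For fixed $l$, $h$ and $m$, a ratio independent of the cache size is possible exactly when the covering ratio of the online caches exceeds $h$. For a prime power $h$, this means $m\ge1+h+\cdots+h^l$. The large number of caches consumed by the virtual cache method is therefore inherent in the problem.

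The growth rates below the threshold remain open. At $\rho=h\ge2$, the deterministic ratio lies between $(\log k)^{1/2-o(1)}$ and $O(\log^2k)$. For $l=2$, $m\ge2h+1$ and $\rho<h$, our lower bound has the same form as the number of matchings in the construction of [5]. By Theorem 5.2, any improvement would yield correspondingly denser ordered Ruzsa–Szemerédi graphs, and it would be interesting to prove a converse. We also do not know whether randomization achieves a polylogarithmic ratio whenever $m\ge lh+1$.

## Appendix I: Auxiliary Lemmas

The first lemma combines Schönheim's counting argument with the standard finite-geometry coverings [7, 13]. We include a proof for completeness.

**Lemma A.1.** *Write $P_j=1+h+\cdots+h^j$.*

1. *If $\rho_l(m)>h$, then $m\ge P_l$.*
2. *If $h\ge2$ and $\rho_l(m)\ge h$, then $m\ge P_l-1$.*
3. *If $h$ is a prime power, then $\rho_l(P_l)>h$ and $\rho_l(P_l-1)=h$. Also $\rho_l(l+1)>1$.*

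*Proof.* We prove part 1 for all $l\ge1$ by induction. For $l=1$ it follows from $\rho_1(m)\le m$. For $l\ge2$, take optimal weights, with total $\nu>h$, and a set $T$ in their support. Intersect every member of the support with $T$, adding the weights of equal intersections. This gives feasible weights of total $\nu$ for the parameter $l-1$ on the ground set $T$. Hence $|T|\ge P_{l-1}$, and
$$m\ge\sum_Tw_T|T|\ge\nu P_{l-1}>hP_{l-1}=P_l-1.$$

For part 2, let the optimal total be $\nu\ge h\ge2$, and let $T$ be in the support. We have $w_T<1$, because the support has another member and that member meets $T$. Delete $T$, intersect the other members with $T$, and divide their weights by $1-w_T$. These weights are feasible for $l-1$ on $T$, and their total is $(\nu-w_T)/(1-w_T)>\nu\ge h$. Part 1 gives $|T|\ge P_{l-1}$. Summing as before, $m\ge hP_{l-1}=P_l-1$.

For part 3, take as ground set the $P_l$ hyperplanes of the $l$-dimensional projective space over $\mathbb F_h$. For each of its $P_l$ points, give weight $1/P_{l-1}$ to the set of hyperplanes through that point. Any $l$ points lie on a hyperplane, and each hyperplane has $P_{l-1}$ points. So the weights are feasible, with total $P_l/P_{l-1}>h$.

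The affine space $\mathbb F_h^l$ has $h^l$ points and $P_l-1$ hyperplanes, each with $h^{l-1}$ points. The same construction gives $\rho_l(P_l-1)\ge h$, and part 1 gives equality. Finally, weight $1/l$ on each $l$-element subset of $[l+1]$ shows that $\rho_l(l+1)>1$. ∎

The second lemma adapts the entropy argument of [9].

**Lemma A.2.** *Let $M_1,\dots,M_R$ be matchings on $n$ points, each with at least $a>0$ edges. Suppose that for every $j$ there is a colouring of the points in which all edges of $M_j$ are bichromatic, while at most $a/8$ edges of $M_1,\dots,M_{j-1}$, counted with multiplicity, are bichromatic. Then $R\le8n\ln n/a$.*

*Proof.* Give each point $v$ a probability distribution $p_v$ on the points, initially concentrated at $v$. In step $j$, for every edge $uv\in M_j$, replace both $p_u$ and $p_v$ by their average. The total entropy $\sum_vH(p_v)$ starts at $0$ and never exceeds $n\ln n$. By concavity, no averaging decreases it. We show that each step increases it by at least $a/8$.

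Fix $j$ and its colouring. Let $\lambda(v)$ be the mass that $p_v$ places outside the colour class of $v$. The sum $\sum_v\lambda(v)$ is initially zero. Averaging along a monochromatic edge preserves it, and averaging along a bichromatic edge increases it by at most $1$. Just before step $j$ it is therefore at most $a/8$, so at most $a/2$ points have $\lambda(v)>1/4$.

Hence at least $a/2$ edges $uv\in M_j$ satisfy $\lambda(u),\lambda(v)\le1/4$. For such an edge, the colour class of $u$ has mass at least $3/4$ under $p_u$ and at most $1/4$ under $p_v$. Both distributions are thus at total variation distance at least $1/4$ from their average $q$. By Pinsker's inequality,
$$2H(q)-H(p_u)-H(p_v)=\mathrm{KL}(p_u\|q)+\mathrm{KL}(p_v\|q)\ge\frac14.$$
Summing over these edges gives an increase of at least $a/8$. ∎
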